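# DelayedOff in the M/M/k Queue With Long Deterministic Setup Times: Tight Delay Bounds and Self-Tuned Square-Root Staffing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Systems that turn servers off to save power usually follow *DelayedOff*: a server turns off only after idling for a timeout $\gamma$. Williams, Wang and Harchol-Balter found, up to constants, the mean wait in the M/M/k queue with a deterministic setup time $\beta$ when $\gamma=0$. They asked what happens for $\gamma>0$, and whether DelayedOff trades waiting against power near-optimally.

We address both questions when the offered load $R$ is a large integer, $\beta$ is a large multiple of the mean service time $1/\mu$, and $k\ge R+2\sqrt R$. We give the mean queue length in closed form, up to absolute constants, for all $0\le\gamma\le\beta$ with $\min(\mu\gamma,\ln\mu\beta)\le\sqrt R$. The formula has a phase transition at a timeout of about $\ln\mu\beta$ service times.

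We then let $R,\mu\beta\to\infty$ with $\gamma/\beta\to\theta\in(0,\infty)$ and ample servers. DelayedOff, which does not know $R$, settles at $R+b\sqrt R$ servers, where $b$ is an explicit function of $\theta$. In this limit we also find the exact optimal tradeoff, on the scale $\sqrt R$, between queue length and wasted power over all policies with a steady state. DelayedOff approaches it as $\theta\to\infty$ and misses it by an unbounded factor as $\theta\to0$. A short delay before each setup makes DelayedOff asymptotically optimal for every $\theta$.

## 1. Introduction

### 1.1 What Is DelayedOff?

A server that is off needs a *setup time* before it can work. Operators therefore hesitate before turning one off. Under *DelayedOff*, an idle server waits for a fixed timeout and turns off only if no job reaches it in that time (Gandhi et al. 2010). The policy needs no estimate of the arrival rate, and it is the basis of practical designs such as AutoScale (Gandhi et al. 2012).

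### 1.2 Why Does the Timeout Matter?

Setup times are often nearly constant and hundreds of times longer than service times. With too short a timeout, the system sheds servers it will soon need, and a queue grows for a whole setup time. With too long a timeout, idle servers waste power.

### 1.3 Prior Art on Understanding the Timeout

*State of the art.* For deterministic setups, the known multiserver bounds have no timeout. Williams et al. (2025) show that the mean queue length is then of order $\mu\beta\sqrt R+1/(1-\rho)$, where $\rho=R/k$. They leave open both the analysis of DelayedOff and the optimal tradeoff between waiting and power, and they suggest that DelayedOff might be near-optimal.

*Why Exponential models do not settle this.* DelayedOff has been solved numerically with Exponential setups and timers (Gandhi et al. 2014). There, some server soon finishes setup whenever many are trying. With deterministic times, a server turns on only after a long run of high occupancy, and off only after a long run of low occupancy. Our results come from the competition between these two rare events.

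### 1.4 Our Results

We take $R$ to be a large integer, $\mu\beta$ large and $k\ge R+2\sqrt R$.

* **Theorem 1** gives the mean queue length up to absolute constants for $0\le\gamma\le\beta$, provided $\min(\mu\gamma,\ln\mu\beta)\le\sqrt R$.
* **Theorem 2** treats the limit $R,\mu\beta\to\infty$, $\gamma/\beta\to\theta$, with enough servers available. The system behaves like an M/M/$(R+b\sqrt R)$ queue *without* setups, where $b^2/4=\theta\,\nu(b)$ and $\nu$ is an Ornstein–Uhlenbeck eigenvalue.
* **Theorems 3 and 4** identify the optimal tradeoff on the scale $\sqrt R$ in this limit, when $k-R\gg\sqrt R$. They locate DelayedOff relative to it and give a variant that attains it without knowing $R$.

### 1.5 Impact: How to Set the Timeout

Suppose $R\ge\mu\beta$. Timeouts below $\ln\mu\beta$ service times reduce the queue by only polylogarithmic factors. Raising the timeout to $1.5\ln\mu\beta$ service times gains a factor of about $\sqrt{\mu\beta}$. At $\gamma=\beta$, the sum of queue length and wasted power is within a constant factor of the best possible. In the limit, the operator can choose the probability of waiting through the ratio $\gamma/\beta$ alone.

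### 1.6 Challenges and Our Approach

The state includes the age of every setup and every idle timer. We avoid it by counting how often each server switches. The rate of turning off has an exact formula. The rate of turning on does not, but an *overshoot* bound controls it: when one setup completes, many others usually follow. Equating the two rates determines the law of the number of servers closely enough for all our results.

### 1.7 Outline

Sections 2–4 give the model, related work and results. Section 5 states three main lemmas, Section 6 deduces Theorems 1 and 2, and Section 7 proves the lemmas. Section 8 proves Theorems 3 and 4. The appendix proves the hitting time bounds.

## 2. Model: The M/M/k/Setup-Deterministic Queue Under DelayedOff

*The queue.* Jobs arrive in a Poisson process of rate $\mu R$ to a FCFS queue with $k<\infty$ servers. Service times are Exp$(\mu)$. Let $N$ be the number of jobs, $K$ the number of servers that are on, and $S$ the number in setup. Then $Z=\min(N,K)$ servers are busy and $Q=N-Z$ jobs wait. Symbols without a time argument refer to steady state. The mean wait is $\mathbb E[Q]/(\mu R)$.

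*The policy.* An arrival takes the most recently busy idle server. If none is idle, it starts the setup of an off server, if there is one. When setups outnumber waiting jobs, the newest is canceled. After re-indexing the servers, the rules are:

* An off server $j$ begins setup when $N$ rises to $j$. It turns on if $N\ge j$ then holds for time $\beta$. Otherwise its setup is canceled.
* An on server $j$ is idle while $N<j$. It turns off once it has been idle for time $\gamma$ without interruption.

The servers that are on are always $1,\dots,K$. The case $\gamma=0$ is the model of Williams et al. (2025).

*Power.* A server that is on or in setup draws one unit of power. Since $\mathbb E[Z]=R$, the *wasted power* is
$$W=\mathbb E[K+S]-R .$$

*Standing assumptions.* $R$ is an integer and $k\ge R+2\sqrt R$. We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to constant factors.

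## 3. Related Work

### 3.1 Single Server Setup

Welch (1964) solved the M/G/1 queue with setup. Carlsson and Eager (2025) give formulas for one server with Exponential setup and an Erlang or deterministic timeout.

### 3.2 Multiserver Setup

*Exponential setups.* Gandhi et al. (2014) give an exact algorithm that covers Exponential timeouts. Pender and Phung-Duc (2016) prove a law of large numbers. Le-Anh and Phung-Duc (2026) add batch service and study deterministic setups by simulation.

*Deterministic setups.* Williams et al. (2022) prove a lower bound for $\gamma=0$, and Williams et al. (2025) prove matching bounds. The latter also show that a buffer of at most $\sqrt R$ spare servers does not change the order of the wait. We borrow two of their ideas. One is that long waits come from $K$ sinking below $R$. The other is the "wait-busy" bound: wait for one setup time, then compare with a busy period.

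*Timeouts and optimality.* Gandhi et al. (2010) introduced DelayedOff with most-recently-busy routing and linked it to square-root staffing through an infinite-server argument. Mukherjee et al. (2017) and Maccio and Down (2018) prove asymptotic optimality results for Exponential setups. These concern power per server, so they do not separate policies whose waste is $o(R)$. Carlsson and Eager (2025) compare simple and optimal policies numerically.

*Square-root staffing.* We use the limit theorems of Halfin and Whitt (1981). The rate $b^2/4$ and parabolic cylinder functions also appear in the relaxation of their diffusion (van Leeuwaarden and Knessl 2011).

## 4. Results

### 4.1 Tight Bounds on the Queue Length

Define
$$g=1+\mu\gamma,\qquad H=1+\sqrt{\frac{Rg}{\mu\beta}},\qquad \Lambda=\ln\Big(2+\frac{\sqrt R}{gH}\Big).$$

**Theorem 1 (Mean queue length).** *There is an absolute constant $R_0$ such that the following holds. If $R\ge R_0$, $\mu\beta\ge R_0$, $0\le\gamma\le\beta$ and $\min(\mu\gamma,\ln\mu\beta)\le\sqrt R$, then, with absolute constants,*
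$$\mathbb E[Q]\asymp\frac{(\mu\beta)^2\sqrt R}{g\,(\mu\beta+g\Lambda e^{\mu\gamma})}+\frac{R}{H\Lambda}.$$

*Discussion.* The first term comes from episodes with $K<R$. The second comes from long stretches with $K$ barely above $R$. For $R\ge\mu\beta$ the formula gives the following regimes, with $x$ fixed and $\mu\beta\to\infty$ in the middle rows.

| $\mu\gamma$ | $\mathbb E[Q]/\sqrt R$ |
|---|---|
| $O(1)$ | $\asymp\mu\beta$ |
| $x\ln\mu\beta$, $\;x\le1$ | $(\mu\beta)^{1+o(1)}$ |
| $x\ln\mu\beta$, $\;1\le x\le3/2$ | $(\mu\beta)^{2-x+o(1)}$ |
| $x\ln\mu\beta$, $\;x\ge3/2$ | $(\mu\beta)^{1/2+o(1)}$ |
| between $(\mu\beta)^{1/3}$ and $\mu\beta$ | $\asymp\sqrt{\beta/\gamma}$ |

At $\gamma=0$ this agrees with Williams et al. (2025). Their upper bound has explicit constants, and their result also covers $k<R+2\sqrt R$. Ours has neither feature.

### 4.2 Self-Tuned Square-Root Staffing

Let $\nu(x)$ be the principal Dirichlet eigenvalue of $f\mapsto -f''(y)+yf'(y)$ on $(-\infty,x)$. Equivalently, it is the smallest zero of $\nu\mapsto D_\nu(-x)$, where $D_\nu$ is the parabolic cylinder function. It is classical that these zeros are real and simple, that $\nu(\cdot)$ is positive, continuous and strictly decreasing, and that $\nu(0)=1$. So for each $\theta>0$ there is a unique $b=b(\theta)>0$ with
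$$b^2/4=\theta\,\nu(b),$$
and $b(\theta)$ increases continuously from $0$ to $\infty$.

With $\Phi,\phi$ the standard normal distribution function and density, put
$$\alpha(x)=\big(1+x\Phi(x)/\phi(x)\big)^{-1},\qquad q(x)=\alpha(x)/x\qquad(x>0).$$
For the ordinary M/M/$l$ queue with $(l-R)/\sqrt R\to x$, the probability of waiting tends to $\alpha(x)$ and $\mathbb E[Q]/\sqrt R\to q(x)$. The process $(N-R)/\sqrt R$ converges to an ergodic diffusion, and its stationary law converges together with its first moments (Halfin and Whitt 1981).

**Theorem 2 (Self-tuning).** *Let $R\to\infty$ and $\mu\beta\to\infty$ at any relative speed, with $\gamma/\beta\to\theta\in(0,\infty)$. Suppose $\liminf(k-R)/\sqrt R>b=b(\theta)$. Then $(K-R)/\sqrt R\to b$ in probability, and*
$$\frac{\mathbb E[K]-R}{\sqrt R}\to b,\qquad \Pr(\text{a job waits})\to\alpha(b),\qquad\frac{\mathbb E[Q]}{\sqrt R}\to q(b).$$

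### 4.3 The Optimal Tradeoff

A *policy* is any non-anticipating rule for starting setups, canceling them and turning servers off, under which the system has a steady state. It may be randomized and may know $R$.

**Theorem 3 (Lower bounds for all policies).**

*(a) If $\mu\beta>1$, every policy has $\mathbb E[Q]+W\ge c\sqrt R$ for an absolute constant $c>0$.*

*(b) Let $R,\mu\beta\to\infty$ and $b>0$. Any sequence of policies with $\limsup W/\sqrt R\le b$ has $\liminf\mathbb E[Q]/\sqrt R\ge q(b)$.*

In DelayedOff *with start delay* $\delta$, an off server $j$ begins setup only after $N\ge j$ has held for time $\delta$.

**Theorem 4 (Optimality of DelayedOff).**

*(a) If $\gamma=\beta$ and $R,\mu\beta\ge R_0$, then DelayedOff has $\mathbb E[Q]+W\le C\sqrt R$ for an absolute constant $C$.*

*(b) In the limit of Theorem 2, suppose $(k-R)/\sqrt R\to\infty$. Then DelayedOff has $(\mathbb E[Q],W)/\sqrt R\to(q(b),\,b+q(b))$.*

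*(c) In the same limit, add a start delay with $\mu\delta\to\infty$ and $\delta/\beta\to0$. Then $(\mathbb E[Q],W)/\sqrt R\to(q(b),\,b)$.*

Thus $\{(q(b),b):b>0\}$ is the exact limiting Pareto curve. Plain DelayedOff wastes $1+q(b)/b$ times the minimum needed for its queue length. This factor tends to $1$ as $\theta\to\infty$ and to $\infty$ as $\theta\to0$.

## 5. Key Ideas and Techniques

### 5.1 Initial Steps: Stops and Excursions

*Conventions.* From now on $\mu=1$ and $\sigma=\sqrt R$. For a level $j$, put
$$h_j=(j-R)^+,\qquad a_j=(R-j)^+,\qquad\omega_j=(1+a_j/\sigma)^2 .$$
Fix $M\ge1$. The *window* is the set of $j<k$ with $|j-R|\le M\sigma$. Constants may depend on $M$, and $R$ and $\beta$ are large in terms of $M$.

*Stops.* Call $N=K=l$ a *stop* at $l$. No timer runs during a stop, so the process regenerates there.

An arrival to a stop begins an *up-excursion*, which lasts until the next stop. During it $N>K$, and $K$ cannot decrease. For an up-excursion from $l$, let $T_l$ be its length, $J_l$ its final level, and $A_l$ the expected integral of $Q$ over it.

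A departure from a stop begins a *down-excursion*. During it $N$ moves as an M/M/$\infty$ queue, and $K$ cannot increase.

The stops form a finite irreducible chain, and excursions have finite means by Lemma 3 below. So a steady state exists. Define
$$e_j=\Pr(N=K=j),\qquad p_j=\Pr(N=j\le K).$$
Let $F_j$ be the rate at which server $j$ turns on, which is also the rate at which it turns off. By renewal-reward,
$$\Pr(Q>0)=\sum_l Re_l\,\mathbb E[T_l],\qquad\mathbb E[Q]=\sum_l Re_lA_l .$$

### 5.2 Two Hitting Probabilities

Let $X^j$ be a walk from $0$ that steps up at rate $R$ and down at rate $j$. Let $Y^j=1+X^j$, and let $B_j$ be the time at which $Y^j$ hits $0$. In an up-excursion from $j$, the queue length equals $Y^j$ until time $\min(B_j,\beta)$. Put
$$u_j(t)=\Pr(B_j>t),\quad u_j=u_j(\beta),\quad\tau_j=\mathbb E[\min(B_j,\beta)],\quad\eta_j=(\sqrt j-\sqrt R)^2,$$
$$t_j=\frac{\beta a_j}{R}+\frac{\sqrt\beta}{\sigma}\quad(j\le R),\qquad t_j=\min\Big(\frac{\sqrt\beta}{\sigma},\frac1{h_j}\Big)\quad(j>R).$$
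Both $u_j$ and $t_j$ are nonincreasing in $j$. For $R\le j\le2R$ we have $h_j^2/6R\le\eta_j\le h_j^2/4R$.

**Claim 1 (Busy periods).**

*(a) For $y\ge1$, the first passage time of $X^j$ to $y$ has density $R\Pr(Y^j_t=y,B_j>t)$. Also $a_j/R\le u_j(t)\le a_j/R+(2Rt)^{-1/2}$.*

*(b) The law of $Y^j_t$ given $B_j>t$ is stochastically decreasing in $j$.*

*(c) For $R\le j\le2R$ and $t\ge1$, the hazard rate of $B_j$ is $\asymp\eta_j+1/t$, and*
$$u_j(t)\asymp\frac{e^{-\eta_jt}}{\sigma\sqrt t\,(1+\eta_jt)}.$$

*(d) For all $j$, $\tau_j\asymp t_j$ and $\mathbb E\int_0^{\min(B_j,\beta)}Y^j_t\,dt\gtrsim Rt_j^2$. For $j\le R$, $t_j\asymp\beta u_j$. Finally, $\sum_{j\ge R}u_j\lesssim\beta^{-1/2}$.*

Let $d_j(t)$ be the probability that an M/M/$\infty$ queue started at $j-1$ stays below $j$ for time $t$. Put $d_j=d_j(\gamma)$.

**Claim 2 (Idle periods).**

*(a) $d_j(t)$ is nondecreasing in $j$, and $d_j(t)\le h_j/j+(2jt)^{-1/2}$ for $j\ge R$.*

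*(b) In the window, $d_j(t)\asymp e^{-\nu_jt}/\sigma$ for all $t\ge1$. Here $\nu_j\asymp1$ and $\nu_R=1$. If $R\to\infty$ and $(j-R)/\sigma\to x$, then $\nu_j\to\nu(x)$.*

*(c) In the window, $0\le\nu_j-\nu_{j+1}\lesssim1/\sigma$, and for $t\ge3$,*
$$\frac{d_{j+1}(t)}{d_j(t)}\ge1+\frac{ct}\sigma,\qquad\frac{d_j(t)}{d_{j+1}(t)}\ge1-\frac{Ct}\sigma .$$

Both claims are proved in the appendix.

### 5.3 Statement of Three Main Lemmas

**Lemma 1 (Flow equations).** *Set $p_{k+1}=F_{k+1}=0$. Then $\Pr(J_l>l)=u_l$ for $l<k$, and*
$$F_j=j\,d_j\,p_j\qquad(1\le j\le k),\tag{1}$$
$$Re_j=Rp_j-(j+1)p_{j+1}+F_{j+1}\qquad(0\le j\le k),\tag{2}$$
$$F_{j+1}=\sum_{l\le j}Re_l\Pr(J_l>j)\qquad(0\le j<k).\tag{3}$$

**Lemma 2 (Overshoot).** *Let $j=R+h$ lie in the window, with $h\ge\sigma/\sqrt\beta$. For every $l\le j$,*
$$\Pr(J_l>j)\ge u_l\max(c,\,1-Ch/\sigma).$$

**Lemma 3 (Cost of an up-excursion).**

*(a) For all $l$, $t_l\lesssim\mathbb E[T_l]\lesssim t_l(1+a_l/\sigma)$ and $A_l\gtrsim Rt_l^2$.*

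*(b) For $l>R$, $\mathbb E[T_l]\le1/h_l$ and $A_l\le l/h_l^2$. For $l\le R+M\sigma$, $A_l\lesssim\omega_lRt_l^2$.*

*(c) For $l<k$, $\mathbb E[J_l-l]\lesssim\sigma\beta\,\omega_lu_l$.*

### 5.4 Consequences of the Main Lemmas

Define
$$U_j=\sum_{l\le j}Ru_le_l,\qquad U=U_{k-1},\qquad\mathcal T_l=Rt_le_l,\qquad\mathcal Q_l=R^2t_l^2e_l .$$
Here $U$ is the rate of up-excursions in which a setup completes. The terms $\mathcal T_l$ and $\mathcal Q_l$ measure what level $l$ contributes to $\Pr(Q>0)$ and to $\mathbb E[Q]$.

By (3), Lemma 2 and the monotonicity of $\Pr(J_l>j)$ in $j$,
$$F_{j+1}\le U_j\quad(j<k),\qquad F_{j+1}\gtrsim U_j\quad(j\le R+M\sigma,\ j<k).\tag{4}$$

For $1\le j<k$ let $s_j=1-\frac jR\frac{d_j}{d_{j+1}}(1-d_{j+1})$. Equations (1) and (2) give the identity below. The inequality follows from it because $F_{j+1}\le F_j+Ru_je_j$ by (3).
$$jd_je_j=F_j-(1-s_j)F_{j+1},\qquad(jd_j+Ru_j)\,e_j\ge s_jF_{j+1}.\tag{5}$$

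Equation (2) also gives
$$e_j\le p_j-p_{j+1}+U/R\qquad(j\ge R).\tag{6}$$

Let $\pi$ be the Poisson$(R)$ law. Dropping $F_{j+1}$ from (2) and iterating, we get for $j\le i\le k$
$$\frac{p_j}{\pi_j}\le\sum_{j\le l<i}\frac{e_l}{\pi_l}+\frac{p_i}{\pi_i}.\tag{7}$$
We use (7) together with the following bounds, valid for $l\le R+M\sigma$:
$$\sum_{j\le l}\pi_j\lesssim\sigma\pi_l,\qquad\sum_{j\le l}|R-j|\,\pi_j\lesssim R\pi_l .\tag{8}$$
These hold because $\pi_l\asymp1/\sigma$ for $|l-R|\le M\sigma$, the ratio $\sum_{j\le l}\pi_j/\pi_l$ increases with $l$, and $\sum_{j\le l}(R-j)\pi_j=R\pi_l$.

**Claim 3 (Low levels).** *For $1\le j\le R$,*
$$U_{j-1}\le U_j\Big(1-\frac{c\,s_ju_j}{u_j+d_j}\Big).\tag{9}$$
*Moreover $U_{R-a}\lesssim U_Re^{-ca^2/R}$, and $\mathcal Q_l\asymp(\beta^2a_l+\beta^{3/2}\sigma)Ru_le_l$ for $l\le R$. Finally,*
$$\sum_{l\le R}\omega_l\mathcal T_l\asymp\sum_{l\le R}\mathcal T_l\asymp\beta U_R,\qquad\sum_{l\le R}\omega_l\mathcal Q_l\lesssim\beta^2\sigma U_R .$$

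*Proof.* Inequality (9) follows from (4) and (5). Since $d_j\le d_{j+1}$, we have $s_j\ge1-\frac jR(1-d_j)\ge\max(a_j/R,d_j)$. With $u_j\ge a_j/R$ this gives $s_ju_j/(u_j+d_j)\ge a_j/2R$, and hence the Gaussian tail. The rest follows from $t_l\asymp\beta u_l$ and summation by parts. ∎

**Claim 4 (High levels).** *For $j\ge R$ in the window,*
$$\sum_{j\le l<k}Ru_le_l\le Ru_jp_j+CU\beta^{-1/2},\qquad U\lesssim R(d_j+u_j)p_j .$$
*If $\gamma\ge1$, then also $p_j\lesssim1/\sigma$ and $U_{j-1}\lesssim e^{-\nu_j\gamma}$.*

*Proof.* Multiply (6) by the decreasing weights $Ru_l$, sum by parts and use Claim 1(d). This gives the first bound. For the second, add $U_{j-1}\lesssim F_j=jd_jp_j$ and absorb the term $CU\beta^{-1/2}$.

By (1) and (2), $p_{i-1}\ge\frac iR(1-d_i)p_i$. If $\gamma\ge1$, the factor is at least $1-C/\sigma$ for $j-\sigma\le i\le j$. So about $\sigma$ levels have $p_i\gtrsim p_j$, which forces $p_j\lesssim1/\sigma$. Then $U_{j-1}\lesssim\sigma d_j\lesssim e^{-\nu_j\gamma}$. ∎

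**Claim 5 (Normalization).** *With $n=R+\lfloor\sigma\rfloor$,*
$$\sum_l\mathcal T_l\lesssim1\lesssim\sigma p_n+\sum_{l<n}\mathcal T_l,\qquad\sum_l\mathcal Q_l\lesssim\mathbb E[Q]\lesssim\sigma+\sum_{l<n}\omega_l\mathcal Q_l .$$

*Proof.* All but the second inequality follow from Lemma 3, since $Re_lA_l\lesssim\sigma\mathcal T_l$ for $l\ge n$.

For the second, let $r=p_n+\sum_{l<n}e_l$. By (7), (8) and Lemma 3(a), both $\Pr(Z<n)$ and $\mathbb E[(R-Z)^+]/\sigma$ are $\lesssim\sigma r+\sum_{l<n}\omega_l\mathcal T_l$. Since $\mathbb E[Z]=R$, we have $\Pr(Z\ge n)\le\mathbb E[(R-Z)^+]/\lfloor\sigma\rfloor$. Finally, $\sigma e_l\lesssim\mathcal T_l$ for $l<n$, and Claim 3 removes the weights $\omega_l$. ∎

## 6. Proofs of Theorems 1 and 2, Assuming the Three Main Lemmas

### 6.1 Proof of Theorem 2

Take $M=b+1$ and fix a small $\varepsilon>0$. Let $j_\pm=R+\lfloor(b\pm\varepsilon)\sigma\rfloor$ and $I=\{l:j_-<l<j_+\}$. Constants may now depend on $\theta$ and $\varepsilon$.

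*Levels below $I$.* For $R<l\le j_-$, Claim 1(c) gives $t_l/u_l\lesssim\beta^2e^{\eta_{j_-}\beta}$, and $\mathcal Q_l\le\sigma\sqrt\beta\,\mathcal T_l$. With Claims 3 and 4,
$$\sum_{l\le j_-}\omega_l\Big(\mathcal T_l+\frac{\mathcal Q_l}\sigma\Big)\lesssim\beta^3e^{\eta_{j_-}\beta}\,U_{j_-}\le\exp\Big(\beta\Big[\frac{(b-\varepsilon)^2}4-\theta\nu(b-\varepsilon)+o(1)\Big]\Big).\tag{10}$$
By the definition of $b$, this tends to $0$. Hence also $\sigma\sum_{l\le j_-}e_l\to0$.

*Levels above $I$.* Claim 4 at $j=R+\lfloor b\sigma\rfloor$ gives $U\lesssim\sigma(d_j+u_j)=e^{-(b^2/4+o(1))\beta}$. Since $\theta\nu(b+\varepsilon)<b^2/4$, equation (1) gives $j_+p_{j_+}\le U/d_{j_+}\lesssim\sigma e^{-c\beta}$. By Lemma 3(c) and Claim 3,
$$\sum_jF_j=\sum_lRe_l\,\mathbb E[J_l-l]\lesssim\sigma\beta U .$$
Summing (2) over $j\ge j_+$ now gives
$$R\sum_{j\ge j_+}e_j+\sum_{j\ge j_+}h_jp_j=j_+p_{j_+}+\sum_{j>j_+}F_j\lesssim\sigma e^{-c\beta}.\tag{11}$$

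By (10), (11) and Lemma 3, up-excursions from outside $I$ contribute $o(1)$ to $\Pr(Q>0)$ and $o(\sigma)$ to $\mathbb E[Q]$.

*Comparison with ordinary queues.* Define a measure on pairs $(K,N)=(l,i)$ with $l\in I$ by
$$\mathfrak m(l,i)=e_l\,\pi_i/\pi_l\quad(i\le l),\qquad\mathfrak m(l,i)=e_l\,(R/l)^{i-l}\quad(i>l).$$
For each $l$, this is a multiple of the stationary law of the M/M/$l$ queue. It is the occupation measure that the stops in $I$ and their excursions would have if no timer ever expired.

The true excursions agree with these for time $\beta$ (up) or $\gamma$ (down). So the law of $(K,N)$ dominates $\mathfrak m$ minus a measure of mass
$$\sum_{l\in I}e_l\Big(R\int_\beta^\infty u_l(t)\,dt+l\int_\gamma^\infty d_l(t)\,dt\Big)\lesssim e^{-c\beta}\sigma\sum_{l\in I}e_l=o(1).$$
Here $\sigma\sum_{l\in I}e_l\lesssim1$ by Claim 5.

In the other direction, Lemma 3(b) gives $\Pr(Q>0)\le\mathfrak m(Q>0)+o(1)$ and $\mathbb E[Q]\le\int Q\,d\mathfrak m+o(\sigma)$. Inequality (7) with $i=j_+$, together with (8), (10) and (11), gives $\Pr(Q=0)\le\mathfrak m(Q=0)+o(1)$. So the law of $(K,N)$ is within $o(1)$ of $\mathfrak m$ in total variation.

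*Idle servers.* Server $j$ becomes idle at rate $jp_j$. Therefore
$$\mathbb E[K]-R=\mathbb E[(K-N)^+]=\sum_jjp_j\int_0^\gamma d_j(t)\,dt .$$
For $j\ge j_+$, Claim 2(a) gives $j\int_0^\gamma d_j(t)\,dt\lesssim\gamma h_j$. These terms total $o(\sigma)$ by (11).

For $j<j_+$, use the mean passage time $\int_0^\infty d_j(t)\,dt=\sum_{i<j}\pi_i/(j\pi_j)$, then apply (7) and (8) as before. This gives $\mathbb E[(K-N)^+]\le\int(K-N)^+d\mathfrak m+o(\sigma)$.

*Conclusion.* Up to a factor $1+o(1)$, $\mathfrak m$ is a mixture of M/M/$l$ laws with $|(l-R)/\sigma-b|\le\varepsilon$. Apply the Halfin–Whitt limits and let $\varepsilon\to0$. This gives the convergence of $K$ and of $\Pr(N\ge K)$, which is the probability of waiting. It also gives the upper bounds on both means. The lower bounds follow from convergence in distribution and Fatou's lemma. ∎

### 6.2 Proof of Theorem 1

*Long timeouts.* Suppose $\beta/100\le\gamma\le\beta$. The claimed expression is then $\asymp\sigma$. For $\theta\le1$ we have $b^2=4\theta\nu(b)<4$, so the condition on $k$ in Theorem 2 holds. A subsequence argument then gives $\mathbb E[Q]\asymp\sigma$ for all large $R$ and $\beta$.

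For the rest, assume $\gamma\le\beta/100$ and take $M=1$. By Claim 2(c), there is an absolute $\gamma_0\ge3$ such that
$$s_j\ge1-\frac{1+1/\sigma}{1+c\gamma/\sigma}\gtrsim\min(1,\gamma/\sigma)\qquad\text{in the window, if }\gamma\ge\gamma_0.\tag{12}$$

#### 6.2.1 Bounded timeouts: $\gamma<\gamma_0$

We must show $\mathbb E[Q]\asymp\beta\sigma$. In the window $d_j\gtrsim1/\sigma$, so $p_j\lesssim U/\sigma$ by (1). Summing (2) gives $\sum_{R-\sigma\le j<n}e_j\lesssim U/\sigma$. By Claims 1(a) and 4, for $1\le a\le\sigma$,
$$U-U_{R-a}\lesssim Ru_{R-a}\,U/\sigma+U\beta^{-1/2}\lesssim U\big(a/\sigma+\beta^{-1/2}\big).$$
So $U_{R-a}\ge U/2$ for some $a\asymp\sigma$.

By Claim 3, the levels $l\le R$ contribute $\asymp\beta U$ to $\sum\mathcal T_l$. They contribute $\asymp\beta^2\sigma U$ to both $\sum\mathcal Q_l$ and $\sum\omega_l\mathcal Q_l$. The levels $R<l<n$ have $t_l\le\sqrt\beta/\sigma$, so they contribute only $O(\sqrt\beta\,U)$ and $O(\beta\sigma U)$. Also $\sigma p_n\lesssim U$. Claim 5 now gives $\beta U\asymp1$ and $\mathbb E[Q]\asymp\beta\sigma$.

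#### 6.2.2 The second term, for $\gamma\ge\gamma_0$

Let
$$m=\sigma/g,\qquad h^*=\lceil3\sigma\sqrt{g/\beta}\,\rceil\asymp H,\qquad j^*=R+h^*,\qquad P=p_{j^*},\qquad V=\frac{RP}{h^*+m}.$$
Then $j^*+m+1\le n$ and $\Lambda\asymp\ln(2+m/h^*)$. Also $\sigma\lesssim R/(h^*\Lambda)$, because $h^*\Lambda\lesssim h^*+m\lesssim\sigma$.

*Lower bound on the mass above $j^*$.* We have $\eta_{j^*}\beta\ge g$. So $u_j\lesssim e^{-\gamma}/\sigma\lesssim d_R\le d_j$ for $j^*\le j\le n$. By Claim 4 and (1), these levels have $F_j\asymp U$ and $p_j\asymp U/(Rd_j)$. In particular $U\lesssim\sigma P$ and $\sigma p_n\lesssim\sigma P\lesssim V$.

Claim 2 gives $d_j\asymp d_{j^*}$ for $j^*\le j\le j^*+m$. So (5) and (12) give
$$e_j\gtrsim P/(1+m)\qquad(j^*\le j\le j^*+m).\tag{13}$$

*Upper bound on the mass.* Let $R\le i\le j^*$, and let $h$ be an integer with $h^*\le h\le\sigma$. Lemma 2 gives
$$F_{R+h}\ge(1-Ch/\sigma)^+U_{R+h-1}\ge(1-Ch/\sigma)^+F_i .$$
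With (1) and Claim 2(c), this yields $p_{R+h}\ge(1-Ch/m)p_i$. Summing (6),
$$\sum_{i\le j<R+h}e_j\lesssim(p_i+P)\min(1,h/m).\tag{14}$$
If $h^*\lesssim m$, then $d_R\asymp d_{j^*}$, so $p_R\lesssim P$ and
$$\sum_{R\le j<j^*}e_j\lesssim Ph^*/m.\tag{15}$$

For $j\ge j^*$ we have $t_j=1/h_j$. Use (13) for the lower bounds, and (14) with $i=j^*$ on dyadic blocks for the upper bounds:
$$\sum_{j^*\le j<n}\mathcal T_j\asymp V\Lambda,\qquad\sum_{j^*\le j<n}\mathcal Q_j\asymp\frac{VR}{h^*}.$$
By Claim 5,
$$1\asymp V\Lambda+\sum_{l<j^*}\mathcal T_l .\tag{16}$$

*Lower bound on the queue.* Each $l<j^*$ has $\mathcal Q_l\ge(R/h^*)\mathcal T_l$. Therefore
$$\mathbb E[Q]\gtrsim\frac R{h^*}\Big(V+\sum_{l<j^*}\mathcal T_l\Big)\gtrsim\frac R{h^*\Lambda}.\tag{17}$$

*Upper bound on the queue.* Choose $c_0\in(0,1]$ with $\nu_j\ge c_0$ in the window. Put $\varepsilon=c_0/16$ and $j_1=R+\lfloor\varepsilon\sigma\sqrt{g/\beta}\rfloor$.

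The levels $j_1<l<j^*$ have $h_l\asymp h^*$ and $t_l\lesssim1/h^*$. If $m\le h^*$, their $\mathcal Q_l$ sum to $O(R/h^*)$ by Claim 5, and $\Lambda\asymp1$. If $m>h^*$, they sum to $O(VR/h^*)$ by (15). Since $V\lesssim1/\Lambda$ by (16), in both cases
$$\mathbb E[Q]\lesssim\frac R{h^*\Lambda}+\sum_{l\le j_1}\omega_l\mathcal Q_l .\tag{18}$$
For $R<l\le j_1$ we have $Rt_l^2\le\beta$ and, by Claim 1(c), $u_l\gtrsim e^{-\varepsilon\gamma}/(\sigma\sqrt\beta)$. Hence
$$\sum_{R<l\le j_1}\mathcal Q_l\lesssim\sigma\beta^{3/2}e^{\varepsilon\gamma}U_{j_1}.\tag{19}$$

#### 6.2.3 The first term, for $\gamma\ge\gamma_0$

*First case: $\gamma>(4/c_0)\ln\beta$.* The first term of the theorem is $O(\sigma)$. Claim 4 gives $U_{j_1}\lesssim e^{-c_0\gamma}$. By Claim 3 and (19), the sum in (18) is $\lesssim\sigma\beta^2e^{-c_0\gamma/2}\le\sigma$. So (17) and (18) prove the theorem.

*Second case: $\gamma\le(4/c_0)\ln\beta$.* The hypothesis $\min(\gamma,\ln\beta)\le\sigma$ gives $m\gtrsim1$. Since $g^3\lesssim\beta$, also $h^*\lesssim m$.

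Let $i=R-\lceil m\rceil$. By Claim 2, $d_j\asymp e^{-\gamma}/\sigma$ for $i\le j\le j^*$, and so $V\asymp Uge^\gamma$. The identity in (5) gives $F_j\ge(1-s_j)F_{j+1}$. Therefore
$$U_i\ge F_{i+1}\ge F_{j^*}\,\frac{d_{i+1}}{d_{j^*}}\prod_{j=i+1}^{j^*-1}\frac jR(1-d_{j+1})\gtrsim U,$$
because the product has $O(\sigma)$ factors, each at least $1-C/\sigma$. By Claim 3,
$$\sum_{l\le R}\mathcal T_l\asymp\beta U,\qquad\sum_{l\le R}\mathcal Q_l\gtrsim\beta^2mU .$$

For the matching upper bound, take $j$ with $m\le a_j\le\sigma$. Then $d_j\lesssim e^{-\gamma}/\sigma\lesssim m/R\le u_j$, and $s_j\gtrsim1/m$ by (12). So (9) gives $U_{R-a}\lesssim Ue^{-c\min(a,\sigma)/m}$. Combining this with the Gaussian tail of Claim 3,
$$\sum_{a\ge1}(1+a/\sigma)^2\,U_{R-a}\lesssim U(m+\sigma e^{-cg})\lesssim Um .$$
Also $e^{\varepsilon\gamma}\le\beta^{1/4}$ and $\sigma\beta^{7/4}\lesssim\beta^2m$. So Claim 3 and (19) show that the sum in (18) is $O(\beta^2mU)$. We conclude that
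$$\mathbb E[Q]\asymp\beta^2mU+\frac{R}{h^*\Lambda}.\tag{20}$$

It remains to find $U$. If there is a level with $R<l<j^*$, then $h^*\asymp\sigma\sqrt{g/\beta}$, and so $\Lambda\asymp\ln\beta\gtrsim g$. In that case (15) gives
$$\sum_{R<l<j^*}\mathcal T_l\lesssim\sigma\sqrt\beta\,Ph^*/m\asymp V\sqrt g\lesssim V\Lambda .$$
So (16) reads $1\asymp U(\beta+g\Lambda e^\gamma)$. Substituting this into (20) proves Theorem 1. ∎

## 7. Proof of the Three Main Lemmas

All comparisons use the standard coupling: with common arrivals, the system with the larger departure rate has the smaller increments.

### 7.1 Proof of Lemma 1, the Flow Equations

Server $j$ becomes idle at rate $jp_j$. While it is idle, every job is in service, so $N$ moves as an M/M/$\infty$ queue. The idle period therefore ends in a shutdown with probability $d_j$. This is (1).

The set $\{N\le j<K\}$ is entered at rate $(j+1)p_{j+1}$. It is left by shutdowns at rate $F_{j+1}$ and by arrivals at rate $R(p_j-e_j)$. This is (2). For $\gamma=0$ both equations hold with $d_j=1$ and $p_j=e_j$.

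Servers turn on only during up-excursions, and each does so at most once per excursion. This is (3). Finally, server $l+1$ turns on during an up-excursion from $l$ exactly when $B_l>\beta$. ∎

### 7.2 Proof of Lemma 2, the Overshoot Bound

We may assume $l<j$. Let $t=4+\sigma/h$, so that $t\le\beta/2$. Call an arrival a *trial* if it takes $N$ from $j$ to $j+1$ within the first $t$ time units of the excursion. A trial *succeeds* if $N$ then stays above $j$ for time $\beta$. A success implies $J_l>j$, and at most one trial can succeed. So $\Pr(J_l>j)$ is at least the expected number of successes.

*The number of trials.* By Claim 1(a), the expected number of trials equals the probability that $X^l$ reaches $j-l$ by time $t$.

If $l<R$, the first $a_l$ upward levels take mean time $1$. So they take longer than $t-1$ with probability at most $\min(1/3,h/\sigma)$.

At most $h$ levels remain. They are climbed within one more time unit with probability at least $\Pr(\max_{s\le1}X^j_s\ge h)$. This is at least $c$ by the central limit theorem. It is also at least $1-Ch/\sigma$. Indeed, $X^j\ge X^R-\zeta$ on $[0,1]$ with an independent $\zeta\sim$ Poisson$(h)$, and the reflection principle gives $\Pr(\max_{s\le1}X^R_s<y)\lesssim y/\sigma$ for $y\ge1$.

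So the expected number of trials is at least $\max(c,1-Ch/\sigma)$.

*The chance of success.* For time $\beta-t$ after a trial, the departure rate is exactly $l$. For the remaining time $t$ it is at most $j$. By Claim 1(b), the conditional chance of surviving this last stretch only decreases if we suppose the rate was $j$ throughout. So a trial succeeds with probability at least
$$u_l(\beta-t)\,\frac{u_j(\beta)}{u_j(\beta-t)}\ge u_l\,e^{-Ct(\eta_j+1/\beta)}\ge u_l\,e^{-C'h/\sigma}.$$
Here we used the hazard rate in Claim 1(c) and $\eta_j+1/\beta\lesssim h^2/R$. Multiplying the two estimates proves the lemma. ∎

### 7.3 Proof of Lemma 3, the Cost of an Up-Excursion

The lower bounds follow from Claim 1(d). Since $K\ge l$, we have $Q\le N-l\le Y^l$ throughout the excursion. For $l>R$, the M/M/1 busy period formulas then give $\mathbb E[T_l]\le1/h_l$ and $A_l\le l/h_l^2$. This proves (a) and (b) when $h_l\ge\sigma/\sqrt\beta$. Assume now that $l<R+\sigma/\sqrt\beta$, so $t_l\ge1/\sigma$.

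*An emptying time.* Start from any state with $N>K$, and let $\Theta$ be the first time that $N=K$ or $K=k$. We show that $\Pr(\Theta\le4\beta)\ge c$, which implies $\mathbb E[\Theta]\lesssim\beta$.

First, with probability at least $c$, either $\Theta\le2\beta$ or $K(2\beta)\ge R$. While $K<R$, the departure rate is at most $\min(N(0),R)$ on $[0,\beta]$ and at most $R$ afterwards. A walk from $N(0)$ with these rates has, at time $\beta$, mean at least $R$ and variance $\asymp R\beta$. With probability at least $c$, it then exceeds $R+\sigma\sqrt\beta$ and stays above $R$ until time $2\beta$. On this event, unless $\Theta$ comes first, server $R$ is on by time $2\beta$.

Next, start with $K\ge R$. Until $\Theta$, the increments of $N$ are at most those of $X^R$. With probability at least $c$, $X^R$ first falls below its minimum over $[0,\beta]$ at some time $s\in(\beta,2\beta]$. If $\Theta\ge s$, then $N\ge N(s)$ throughout $[0,s]$. So $K(s)\ge\min(N(s),k)$, and $\Theta=s$.

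*The length.* The excursion outlasts $\beta$ with probability $u_l\le\tau_l/\beta$. So the mean time until it ends or reaches $K=k$ is $O(\tau_l)$. The drift of $N$ is at most $a_l$, so the mean queue at that moment is at most $1+Ca_l\tau_l$. This queue drains at rate $k-R\ge\sigma$. Hence $\mathbb E[T_l]\lesssim t_l(1+a_l/\sigma)$.

*The area.* Call position $i$ *open* while $K<i\le N$, so that $Q$ counts the open positions. The excursion opens $1+R\,\mathbb E[T_l]$ positions on average.

Given the past, a newly opened position stays open for mean time at most $\tau_l$ within its first $\beta$ time units. If it is still open after that, then $i>k$ and $K=k$. The mean of $N-i+1$ on this event is at most $1+a_l\tau_l$. So the position's mean lifetime is at most
$$\tau_l+(1+a_l\tau_l)/\sigma\lesssim t_l(1+a_l/\sigma).$$
Multiplying by the mean number of positions gives $A_l\lesssim\omega_lRt_l^2$.

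*Part (c).* If $l<R$, then $\mathbb E[J_l-l]\le1+a_l\mathbb E[T_l]$. This suffices, since $t_l\asymp\beta u_l$ and $u_l\gtrsim1/(\sigma\sqrt\beta)$.

If $l\ge R$, then $N$ is a supermartingale during the excursion. By Claim 1(b),
$$\mathbb E[J_l-l]\le u_l\,\mathbb E[Y^R_\beta\mid B_R>\beta]=u_l/u_R\lesssim u_l\,\sigma\sqrt\beta .\qquad∎$$

## 8. Proof of Optimality

### 8.1 Proof of Theorem 3

Start the system in steady state and let $G=K(0)+S(0)$. Then $\mathbb E[G]=R+W$, and $K(t)\le G$ for all $t<\beta$. The departure rate never exceeds $N$, so $N$ dominates an M/M/$\infty$ queue. In particular, $N(0)$ stochastically dominates Poisson$(R)$.

*Part (a).* Given the past at time $0$, $N(1)$ dominates Binomial$(N(0),e^{-1})+\zeta$, where $\zeta\sim$ Poisson$(R(1-e^{-1}))$ is independent. By Jensen's inequality conditionally on $\zeta$,
$$\mathbb E[Q]\ge\mathbb E[(N(1)-G)^+]\ge\mathbb E[(\zeta-\mathbb E\zeta-W)^+]\ge c\sigma-W .$$

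*Part (b).* Passing to a subsequence, we may assume $\mathbb E[Q]\le L\sigma$ for a constant $L$. Let $\xi=(G-R)/\sigma$ and fix a time $T$, which is eventually below $\beta$. Given the past, $N(T)$ has mean at least $N(0)+T(R-G)$. Restricting to $\{G<R\}$,
$$L\sigma\ge\mathbb E[N(T)-G;\,G<R]\ge T\sigma\,\mathbb E[\xi^-]-\sigma .$$
So $\mathbb E[\xi^+]\le b+(L+1)/T+o(1)$.

Fix $\varepsilon>0$ and choose $D$ with $q(\varepsilon)/D^2\le\varepsilon$. The event $N(0)\ge R-D\sigma$ has probability at least $1-D^{-2}$. Let $x$ be the least multiple of $\varepsilon$ that exceeds $\xi^+$. On that event, $Q(T)$ dominates the queue length at time $T$ of an M/M/$\lceil R+x\sigma\rceil$ system started at $\lceil R-D\sigma\rceil$.

Only finitely many values of $x$ have $q(x)>\varepsilon$. Use the diffusion limit, its ergodicity and Fatou's lemma for each of them. We can then choose $T\ge(L+1)/\varepsilon$ so that, for large $R$ and every $x$, this queue has mean at least $(q(x)-\varepsilon)\sigma$.

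The function $q$ is decreasing. It is convex because the mean M/M/$l$ queue length is convex in $l$ (Dyer and Proll 1977). So for large $R$,
$$\mathbb E[Q]/\sigma\ge\mathbb E[q(\xi^++\varepsilon)]-2\varepsilon\ge q(b+3\varepsilon)-2\varepsilon .$$
Let $\varepsilon\to0$. ∎

### 8.2 Proof of Theorem 4

Under DelayedOff, $S=\min(Q,k-K)$. So $W\le\mathbb E[K]-R+\mathbb E[Q]$, and (a) follows from Theorem 2 by a subsequence argument.

If $(k-R)/\sigma\to\infty$, the distributional limit in Section 6.1 and Fatou's lemma give $\liminf\mathbb E[S]/\sigma\ge q(b)$. Since $S\le Q$, this proves (b).

With a start delay, $(N,K)$ evolves exactly as under DelayedOff with setup time $\beta+\delta$. So Theorem 2 applies with the same $\theta$, and it remains to show $\mathbb E[S]=o(\sigma)$.

We have $S\le Q$, and $S=0$ during the first $\delta$ time units of each up-excursion. By Section 6.1, excursions from outside $I$ contribute $o(\sigma)$. Those from $I$ contribute at most
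$$\sum_{l\in I}Re_l\int_\delta^\infty\mathbb E[Y^l_t;B_l>t]\,dt=\sum_{l\in I}Re_l\,h_l\int_\delta^\infty\!\!\int_t^\infty u_l(s)\,ds\,dt\lesssim\sigma e^{-c\delta},$$
by Claim 1(c). This proves (c). ∎

## 9. Conclusion and Future Work

*Summary.* For large systems with long deterministic setups, we determined how the timeout of DelayedOff controls the queue. A logarithmic timeout already changes the order of the wait. A timeout proportional to the setup time produces square-root staffing with no knowledge of the load. Adding a short start delay makes that staffing asymptotically optimal.

*Other regimes.* We have not computed the constants in Theorem 1 or the rate of convergence in Theorem 2. Our results do not cover non-integer $R$ or $k<R+2\sqrt R$. The exact tradeoff is proved only for queues and waste of order $\sqrt R$.

*Changing demand.* In the regime of Theorem 2, servers switch exponentially rarely once the right level is found. How fast DelayedOff finds a new level after the load changes is a natural next question.

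## Appendix. Hitting Time Bounds

### A.1 Proof of Claim 1

*Part (a).* Consider the paths of $X^j$ that are at $y-1$ at time $t$ and have not reached $y$. Reversing time and replacing each value $v$ by $y-v$ maps them, preserving probability, onto the paths with $Y^j_t=y$ and $B_j>t$. This identifies the density.

By the classical hitting time theorem, the same density equals $(y/t)\Pr(X^j_t=y)$. Hence
$$\Pr(Y^j_t=y,B_j>t)=\frac y{Rt}\Pr(X^j_t=y),\qquad u_j(t)=\frac{\mathbb E[(X^j_t)^+]}{Rt}.\tag{21}$$
For $j\le R$, the bounds follow from $(\mathbb EX)^+\le\mathbb E[X^+]\le(\mathbb EX)^++\frac12\sqrt{\operatorname{Var}X}$. For $j>R$, use $u_j(t)\le u_R(t)$.

*Part (b).* For $j>l$, $X^j_t$ is $X^l_t$ minus an independent Poisson variable. The law of $X^l_t$ is log-concave, so $\Pr(X^j_t=y)/\Pr(X^l_t=y)$ is nonincreasing in $y\ge1$. By (21), the conditional laws are ordered in likelihood ratio, and therefore stochastically.

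*Part (c).* The density of $B_j$ is $\sqrt{j/R}\;e^{-(R+j)t}I_1(2t\sqrt{Rj})/t$ (Kleinrock 1975). Since $e^{-z}I_1(z)\asymp z^{-1/2}$ for $z\ge1$, this density is $\asymp e^{-\eta_jt}/(\sigma t^{3/2})$. Integrating gives both statements.

*Part (d).* The bound $\tau_j\lesssim t_j$ follows from (a) and from $\mathbb E[B_j]=1/h_j$ for $j>R$.

If $h_j\le\sigma\sqrt{2/\beta}$, then (a) and (c) give $\tau_j\ge\beta u_j\asymp t_j$. For larger $h_j$, use $\mathbb E[B_j^2]=2j/h_j^3$:
$$\tau_j\ge\mathbb E[B_j]-\frac{\mathbb E[B_j^2]}{4\beta}\ge\frac1{2h_j}.$$

Optional stopping gives $\mathbb E[Y^j_t;B_j>t]=1+(R-j)\,\mathbb E[\min(B_j,t)]$. For $j\le R$, this is at least $1+a_j^2t/R$. For $j>R$, it is at least $1-h_j\sqrt{2t/R}$, which is at least $1/2$ when $t\le R/(8h_j^2)$. Integrating gives the bound on the area.

Finally, $u_j\le\min\big((2R\beta)^{-1/2},\,2j/(h_j^3\beta^2)\big)$ for $j\ge R$. Splitting the sum at $h_j=\sigma/\sqrt\beta$ gives $\sum_{j\ge R}u_j\lesssim\beta^{-1/2}$. ∎

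### A.2 Proof of Claim 2

*Part (a).* Let $f_j=-d_j'$ be the density of the passage time from $j-1$ to $j$. An M/M/$\infty$ queue started at $j$ is one started at $j-1$ plus an extra job with an Exp$(1)$ lifetime. Conditioning on when the smaller queue first reaches $j$,
$$d_{j+1}(t)=d_j(t)+\int_0^t(1-e^{-s})\,f_j(s)\,d_{j+1}(t-s)\,ds.\tag{22}$$
This gives monotonicity in $j$.

The distance below $j$ increases at rate at most $j$ and decreases at rate $R$. So the upper bound follows from (21) with the two rates exchanged.

*Part (b).* The chain killed at $j$ is a birth-death chain on $j$ states. Its spectral decomposition gives
$$d_j(t)=\sum_{i=1}^jw_ie^{-\lambda_it},\qquad w_i>0,\quad0<\lambda_1<\dots<\lambda_j .$$
Set $\nu_j=\lambda_1$. When $j=R$, the function $i\mapsto R-i$ is a positive eigenfunction with eigenvalue $1$. So $\nu_R=1$.

We use the classical transform of the passage time (see Robert 2003, Chapter 6). For $\operatorname{Re}z>0$, let
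$$\psi_j(y)=(1+y/\sigma)^je^{-\sigma y},\qquad\Psi_j(z)=\frac1{\Gamma(z)}\int_0^\infty y^{z-1}\psi_j(y)\,dy .$$
Integration by parts shows that the M/M/$\infty$ generator maps the function $j\mapsto\Psi_j(z)$ to $z\Psi_j(z)$. So the passage time has transform $\Psi_{j-1}(z)/\Psi_j(z)$, and
$$\sigma\sum_i\frac{w_i}{\lambda_i+z}=\frac{\Psi_{j-1}(z+1)}{\Psi_j(z)}.$$
Since $\sigma^z\Psi_j(z)$ is a polynomial of degree $j$, its zeros are exactly the points $-\lambda_i$.

Let $R\to\infty$ and $(j-R)/\sigma\to x$. Then $\psi_j(y)\to e^{xy-y^2/2}$ locally uniformly on $\mathbb C$, and $\psi_j(y)\le Ce^{-y}$ for $y\ge0$. Split the integral at $y=1$. Integrate the power series of $\psi_j$ on $[0,1]$, and use dominated convergence on $[1,\infty)$. This shows that
$$\Psi_j(z)\to\Psi(z)=e^{x^2/4}D_{-z}(-x)$$
locally uniformly on $\mathbb C$. By Hurwitz's theorem, $\nu_j\to\nu(x)$ and
$$\sigma w_1=\frac{\Psi_{j-1}(1-\nu_j)}{\Psi_j'(-\nu_j)}\to\frac{\Psi(1-\nu(x))}{\Psi'(-\nu(x))}.$$
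The limit is finite and nonzero, because $-\nu(x)$ is the largest zero of $\Psi$ and is simple. By compactness, $\nu_j\asymp1$ and $w_1\gtrsim1/\sigma$ throughout the window for large $R$.

By (a), $d_j(1/2)\lesssim1/\sigma$. For $t\ge1$, both $e^{-\lambda_it}$ and $\lambda_ie^{-\lambda_it}$ are at most $e^{-\lambda_i/2}e^{-\nu_j(t-1)}$. Therefore
$$d_j(t)\asymp f_j(t)\asymp e^{-\nu_jt}/\sigma\qquad(t\ge1).\tag{23}$$

*Part (c).* Monotonicity of $d_j(t)$ in $j$ gives $\nu_j\ge\nu_{j+1}$. Let $t\ge3$ and split the integral in (22) into three parts.

By (23), the part over $[1,t-1]$ is $\gtrsim(t/\sigma)\,d_j(t)$ and $\lesssim(t/\sigma)\,d_{j+1}(t)$.

The two end parts are $\lesssim d_{j+1}(t)/\sigma$. This follows from (23) and from the bound $\int_0^1sf_j(s)\,ds\le\int_0^1d_{j+1}(s)\,ds\lesssim1/\sigma$, which comes from (a). This proves both ratio bounds.

Finally, take $t=\sigma/2C$. Then $d_{j+1}(t)\le2d_j(t)$, and (23) gives $\nu_j-\nu_{j+1}\lesssim1/\sigma$. ∎
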